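# Counting the Stable Equilibria of Complex Systems on Sparse Directed Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory follows nonlinear systems on sparse directed networks over finite times, but it does not tell how many stable equilibria a large network has. We bound this number. Consider $N$ units, each with at most one stable rest point when its inputs are frozen, on a directed random network with degrees of finite variance. The couplings may be chosen after the network is drawn, with bounded total weight per node, and weak independent static fields are then added. We prove that the mean number of linearly stable equilibria in a fixed bounded range is at most $\exp(CN/\log N)$. The bound covers neural networks, Lotka–Volterra systems with immigration, and the phase-locked states of the Kuramoto model. Neural networks attain this order when inputs are chosen independently, the mean degree and the weight bound exceed one, and the fields are weak enough. For neural networks with independent inputs and light-tailed random degrees and couplings, we also prove that every stable equilibrium asymptotically obeys the static mean-field equation. In this second result the fields may vanish slowly as $N\to\infty$.

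***Introduction.*** Networks of neurons, species or oscillators are commonly described by $N$ variables that obey

$$\dot x_i=a(x_i)\Big[h_i+b_i-f(x_i)+\sum_{j=1}^N A_{ij}\,g(x_i,x_j)\Big].\tag{1}$$

The matrix $A$ holds the couplings, $b_i$ is a bias, and $h_i$ is a weak static random field. Table I lists five standard models.

| Model | $a(x)$ | $f(x)$ | $g(x,x')$ |
|---|---|---|---|
| Linear relaxation | $1$ | $x$ | $x'$ |
| SIS epidemics | $1$ | $x$ | $(1-x)x'$ |
| Lotka–Volterra (LV), immigration $\lambda_0>0$ | $x$ | $x-1-\lambda_0/x$ | $x'$ |
| Neural network (NN) | $1$ | $x$ | $\tanh x'$ |
| Kuramoto | $1$ | $0$ | $\sin(x'-x)$ |

*Table I. Models of the form (1).*

The stable equilibria of Eq. (1) are the memories of a neural network and the alternative states of an ecosystem. With reciprocal couplings their number can grow exponentially with $N$ [1]. For dense, strongly non-reciprocal couplings, Kac–Rice calculations also find exponentially many equilibria, but these are typically unstable [2–5]. Such calculations rely on Gaussian disorder and on the spectra of dense random matrices.

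Much less is known for sparse directed networks. Metz derived a path-probability equation for their dynamics and used it to map the fixed-point and chaotic phases of the NN model [6]. A cavity derivation followed [7]. Both take $N\to\infty$ at fixed time, so they cannot see equilibria that typical trajectories miss. Spectral results for sparse digraphs [8,9] do not apply directly, since the Jacobian at a general equilibrium is correlated with the network.

The closest counting results concern Boolean networks. For random rules, moments of the number of fixed points have been computed [10]. For freely chosen rules, the largest possible number lies between $2^{\nu}$ and $2^{\phi}$, where $\nu$ is the maximal number of disjoint cycles and $\phi$ is the minimal size of a feedback vertex set [11,12]. On the supercritical networks studied here $\phi$ is proportional to $N$, which leaves room for exponentially many states.

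In this Letter we show that no choice of bounded couplings produces a phase with exponentially many stable equilibria on a sparse directed random network of monostable units, once weak random fields are added. The logarithm of their mean number is at most of order $N/\log N$, and this order is optimal. For random neural networks we then show that the static version of the equation of Ref. [6] describes all stable equilibria of the finite system. Complete proofs are in the Supplemental Material.

***Sparse directed networks.*** Node $i$ has $k_i$ inputs, and $A_{ij}=0$ unless $j$ is one of them. We consider two ensembles.

- **(E1)** Each node independently chooses a uniformly random set of $k_i$ other nodes as its inputs.
- **(E2)** The network is uniform among simple digraphs with prescribed indegrees $k_i$ and outdegrees $\ell_i$. This is the ensemble of Ref. [6].

We assume that the empirical law of $k_i$, or of $(k_i,\ell_i)$ in (E2), converges together with its first two moments. The limiting mean degree is $c>0$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

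Fix $\Lambda>0$. Couplings and biases are *admissible* if

$$|b_i|+\sum_j|A_{ij}|\le\Lambda\qquad\text{for all }i.\tag{2}$$

They may depend on the network in any way, for instance through learning. The fields are drawn afterwards as $h_i=s\xi_i$. Here $s>0$, and the $\xi_i$ are independent with a Lipschitz density $\varphi$ supported in $[-1,1]$.

Let $I$ be a compact interval on which $a,f,g$ are $C^1$ and $a>0$. A unit with parameters $\theta=(b,J_1,\dots,J_k)$ and frozen inputs $z\in I^k$ feels the force

$$F_\theta(y|z)=b-f(y)+\sum_{\alpha=1}^kJ_\alpha\,g(y,z_\alpha),\qquad D_\theta=-\partial_yF_\theta .$$

We assume that units are *monostable*:

**(M)** For all $k,\theta,z$ and almost every $h$, at most one $y\in I$ satisfies $h+F_\theta(y|z)=0$ and $D_\theta(y|z)>0$.

All models in Table I satisfy (M), with $I=[0,2\pi]$ for the Kuramoto model. For the NN model, $I=[-\Lambda-s,\Lambda+s]$ contains all equilibria. For the LV model, the equilibria with abundances in $[0,R]$ lie in $[r_0,R]^N$ for some $r_0>0$. If the couplings are competitive, a fixed $R$ captures all nonnegative equilibria.

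***Number of stable equilibria.*** The *index* of an equilibrium is the number of eigenvalues of its Jacobian with positive real part. Let $\mathcal N_m$ count the equilibria in $I^N$ of index at most $m$. We call an equilibrium *stable* if its index is zero, so marginal equilibria are included.

**Theorem 1.** *Assume (M), fix $\Lambda$ and $s>0$, and draw the network from (E1) or (E2). There is a constant $C$ such that w.h.p., simultaneously for all admissible couplings and biases and all $0\le m\le N/2-1$,*

$$\mathbb E_h\,\mathcal N_m\le\exp\Big(\frac{CN}{\log[N/(m+1)]}\Big).\tag{3}$$

*In particular, $\mathbb E_h\,\mathcal N_0\le\exp(CN/\log N)$. For the Kuramoto model the same bounds hold for phase-locked states, counted modulo rotation.*

An exponentially large family of equilibria therefore requires a number of unstable directions proportional to $N$. The rate for stable equilibria cannot be improved.

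**Theorem 2.** *Consider the NN model on (E1) with $c>1$ and $\Lambda>1$. There are $s_0,c_1>0$ such that w.h.p. some admissible couplings give*

$$\mathcal N_0\ge\exp(c_1N/\log N)\tag{4}$$

*for every field with $\max_i|h_i|\le s_0$.*

The construction places one bistable switch on each of many disjoint cycles. On a network with a linear number of disjoint reciprocated pairs, it gives $2^{\Omega(N)}$ stable equilibria. Theorem 1 says that on a directed random network no design improves on these switches by more than a constant factor in the exponent.

The proof of Theorem 1 starts from the Kac–Rice formula,

$$\mathbb E_h\,\mathcal N_m=\int_{I^N}\prod_i\varphi_s(-F_i(x))\,|\det\nabla F(x)|\,\mathbf 1\{\text{index}\le m\}\,dx,\tag{5}$$

where $F_i$ is the force on node $i$ and $\varphi_s$ is the density of $h_i$. Two ideas control this integral.

First, a stable matrix whose graph has few short cycles cannot have a determinant much larger than the product of its diagonal entries. This statement is deterministic, so correlations between the equilibrium and the network are harmless. It reduces Eq. (5) to the integral $Z$ of a product of single-node probability kernels.

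Second, on a random digraph the moment $\mathbb E Z^r$ stays below $e^{CN}$ up to $r\asymp\log N$. Such a high moment absorbs a union bound over the couplings, and taking the $r$-th root gives $N/\log N$.

***Equilibria of neural networks.*** We now take the NN model on (E1) with $b_i=0$. The indegrees are independent with law $p_k$, and the couplings on the edges are independent with law $p_J$. In place of Eq. (2) we assume

$$\mathbb E\exp\Big(t\sum_{\alpha=1}^k(1+|J_\alpha|)\Big)<\infty\quad\text{for all }t>0.\tag{6}$$

This includes Poisson degrees with Gaussian couplings, for which Ref. [6] computes the phase diagram. The field strength may depend on $N$, with $s_N\ge N^{-1/20}$ and $s_N\to s\in[0,\infty)$. We count all equilibria in $\mathbb R^N$.

For constant paths, the path-probability equation becomes

$$\mathcal P=\mathcal T\mathcal P,\qquad\mathcal T\mathcal P=\mathrm{Law}\Big(s\xi+\sum_{\alpha=1}^kJ_\alpha\tanh X_\alpha\Big),\tag{7}$$

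where the $X_\alpha$ are independent with law $\mathcal P$. A solution defines variables that obey this recursion on the Galton–Watson tree of inputs. It is called *endogenous* if the root variable is a function of the tree, its couplings and its fields [13].

Write $\mathcal P_x=N^{-1}\sum_i\delta_{x_i}$, and let $d$ be the Lévy distance.

**Theorem 3.** *Under these assumptions, for each $\varepsilon>0$ the following hold.*

*(a) W.h.p. there are at most $e^{\varepsilon N}$ stable equilibria.*

*(b) W.h.p., for every stable equilibrium $x$, the law $\mathcal P_x$ is within distance $\varepsilon$ of a solution of Eq. (7).*

*(c) For each endogenous solution $\mathcal P_*$ there is $\delta>0$ such that, w.h.p., any two stable equilibria $x,x'$ whose laws are within $\delta$ of $\mathcal P_*$ satisfy*

$$\frac1N\sum_i\min(|x_i-x_i'|,1)\le\varepsilon .$$

Part (b) covers equilibria with arbitrarily small basins and those reached only after very long transients. Part (c) applies to the limit law whenever the effective trajectory converges almost surely, because that law is then endogenous (Sec. VI).

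***Conclusions.*** On sparse directed random networks of monostable units with weak random fields, bounded couplings support at most $\exp(O(N/\log N))$ stable equilibria in a bounded range, and neural networks reach this order. For random neural networks, the static mean-field equation misses no stable equilibrium.

These results do not count limit cycles or chaotic attractors, and Theorem 3 does not assert that a stable equilibrium exists. Exactly vanishing fields, and couplings tuned to the realized fields, are not covered. It would be interesting to find the optimal constant in Eq. (3), and to decide which solutions of Eq. (7) are realized by stable equilibria.

---

# Supplemental Material

## I. Introduction

Section II bounds the determinant in Eq. (5), and Sec. III bounds the remaining integral. Sections IV, V and VI prove Theorems 1, 2 and 3. The constant $C$ may change from line to line, and $N$ is large throughout.

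We regard node $i$ as having $k_i$ ordered input slots. Slot $\alpha$ has a source $u_{i\alpha}$, and $x_{\partial i}=(x_{u_{i\alpha}})_\alpha$. Let $n_e=\sum_ik_i$. Our assumptions give $\sum_ik_i^2\le CN$ and $\max_ik_i\le\sqrt N$.

Ensemble (E1) is the *independent model*, in which all sources are independent and uniform, conditioned on having no loops or repeated edges. This event has probability at least $\exp(-2\sum_ik_i^2/N)$. Ensemble (E2) is the directed configuration model under the same conditioning. There the event has a positive limiting probability when the degree law converges with its first two moments [14]. It therefore suffices to prove w.h.p. statements in the unconditioned models, on the event that the network is simple.

We need two facts about these models.

**(F1)** *Each assignment of sources has probability at most $e^{CN}N^{-n_e}$.*

For the independent model this is clear. For the configuration model the probability is at most

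$$\frac{\prod_j\ell_j!}{n_e!}\le e^{\sum_j\ell_j^2}\Big(\frac e{n_e}\Big)^{n_e}\le e^{\sum_j\ell_j^2+N}N^{-n_e}.$$

**(F2)** *For some $\kappa\in(0,1/2)$, w.h.p. at most $\sqrt N$ nodes lie on directed cycles of length at most $\kappa\log N$.*

Indeed, the expected number of nodes on cycles of length $n\le n_e/2$ is at most $(n_e/N)^n$ in the independent model and at most $(2\sum_ik_i\ell_i/n_e)^n$ in the configuration model. Both are at most $C^n$, so Markov's inequality applies.

## II. The determinant of a nearly stable matrix

**Lemma 1.** *Let $M$ be a real $N\times N$ matrix with absolute row sums at most $B>0$. Suppose that at most $m$ eigenvalues have positive real part, and that at most $m$ nodes lie on directed cycles of length at most $L$ in the graph of its off-diagonal entries. Then, for every $\tau>0$,*

$$|\det M|\le\exp\big\{3(m+Ne^{-L})e^{3B\tau}\big\}\prod_i\Big((-M_{ii})_++\frac8\tau\Big).\tag{S1}$$

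The proof majorizes the logarithm by a function that only sees $\operatorname{tr}e^{tM}$ for $t\le\tau$. A similar device bounds the zeta function under the Riemann hypothesis [15].

*Proof.* For $\zeta\in\mathbb C$ define

$$u(\zeta)=\operatorname{Re}\int_0^\infty\frac{e^{-t}-(1-t/\tau)_+^2\,e^{-t\zeta}}{t}\,dt .$$

If $\operatorname{Re}\zeta>0$, Frullani's formula gives

$$u(\zeta)-\log|\zeta|=\operatorname{Re}\int_0^\infty e^{-t\zeta}v(t)\,dt,\qquad v(t)=\begin{cases}2/\tau-t/\tau^2,&t\le\tau,\\ 1/t,&t>\tau.\end{cases}\tag{S2}$$

The function $v$ is positive, decreasing and convex, and so is $e^{-t\operatorname{Re}\zeta}v(t)$. By Pólya's criterion, the cosine transform of the latter is nonnegative. Hence $\log|\zeta|\le u(\zeta)$ for $\operatorname{Re}\zeta>0$, and by continuity for $\operatorname{Re}\zeta\ge0$.

On the disc $|\zeta|\le B$ we have $|\nabla u|\le e^{B\tau}/B$. If $\zeta$ lies in the left half of this disc, comparison with $-\bar\zeta$ gives $\log|\zeta|\le u(\zeta)+2e^{B\tau}$. All eigenvalues $\lambda$ of $M$ satisfy $|\lambda|\le B$, so

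$$\log|\det M|\le\sum_\lambda u(-\lambda)+2me^{B\tau}.\tag{S3}$$

Next we compare the eigenvalues with the diagonal entries. For $n\ge1$, the difference $(M^n)_{ii}-M_{ii}^n$ is a sum over closed walks that leave $i$. It is at most $B^n$ in absolute value, and it vanishes unless $i$ lies on a cycle of length at most $n$. Treating $n\le L$ and $n>L$ separately gives

$$\Big|\operatorname{tr}M^n-\sum_iM_{ii}^n\Big|\le(m+Ne^{-L})(eB)^n .$$

Therefore

$$\Big|\sum_\lambda u(-\lambda)-\sum_iu(-M_{ii})\Big|\le\int_0^\tau\Big|\operatorname{tr}e^{tM}-\sum_ie^{tM_{ii}}\Big|\frac{dt}t\le(m+Ne^{-L})e^{eB\tau}.\tag{S4}$$

Finally, let $y$ be real. If $y\ge1/\tau$, Eq. (S2) and $v\le2/\tau$ give

$$e^{u(y)}\le y\,e^{2/(\tau y)}\le y+(e^2-1)/\tau .$$

If $y\le1/\tau$, then $e^{u(y)}\le e^2/\tau$, because $u$ is increasing on $\mathbb R$. In both cases $e^{u(y)}\le y_++8/\tau$. Combining this with (S3) and (S4) proves the lemma. ∎

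## III. Products of kernels on a random network

### A. A sampling lemma

The next lemma plays the role of the method of types in first-moment entropy bounds on random graphs [16,17]. Its proof uses Maurey's empirical method. Set $\epsilon_N=N^{-1/100}$.

**Lemma 2.** *Let $(E,\rho)$ be a probability space and $k\le\sqrt N$. Let $G_i(y|z_1,\dots,z_k)$, $i\le N$, be measurable functions with values in $[0,N^{1/10}]$. For $z\in E^N$, put $\nu_{i,z}(y)=\int G_i(y|\cdot)\,d\mathcal P_z^{\otimes k}$. Then*

$$\int_{E^N}\prod_i\frac{\nu_{i,z}(z_i)}{\int\nu_{i,z}\,d\rho+\epsilon_N}\;\rho^{\otimes N}(dz)\le\exp(N^{4/5}).\tag{S5}$$

*Proof.* Let $q=\lceil N^{1/4}\rceil$. For an array $S=(S_{t\alpha})$ of nodes, with $t\le q$ and $\alpha\le k$, define

$$\hat\nu_{i,S}(y)=\frac1q\sum_{t=1}^qG_i(y|z_{S_{t1}},\dots,z_{S_{tk}}).$$

Fix $z$ and choose $S$ uniformly at random. Consider the $2N$ quantities $\hat\nu_{i,S}(z_i)$ and $\int\hat\nu_{i,S}\,d\rho$. By Hoeffding's inequality, each deviates from its mean by more than $\epsilon_N/2$ with probability at most $2\exp(-N^{3/100}/2)$. So for every $z$ there is an array $S$ such that, for all $i$,

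$$\frac{\nu_{i,z}(z_i)}{\int\nu_{i,z}\,d\rho+\epsilon_N}\le\frac{\hat\nu_{i,S}(z_i)+\epsilon_N/2}{\int\hat\nu_{i,S}\,d\rho+\epsilon_N/2}.$$

We use this bound for the nodes absent from $S$. For the at most $qk$ nodes in $S$, we bound the left side by $N$.

Once the coordinates in $S$ are fixed, each right side with $i\notin S$ is a probability density in $z_i$ and involves no other free coordinate. Each array thus contributes at most $N^{qk}$ to the integral. There are $N^{qk}$ arrays, and $N^{2qk}\le\exp(N^{4/5})$. ∎

Call $G(y|z)\ge0$ a *probability kernel* if $\int G(y|z)\,\rho(dy)=1$ for all $z$. Given one such kernel for each node, let

$$Z(G)=\int\prod_iG_i(x_i|x_{\partial i})\,\rho^{\otimes N}(dx).$$

**Lemma 3.** *Let the $G_i$ be deterministic probability kernels bounded by $L_1\ge2$, and put $r=\lfloor\log N/(10\log L_1)\rfloor$. Then $\mathbb E\,Z(G)^r\le e^{CN}$.*

*Proof.* By (F1) it suffices to consider the independent model. Write $Z^r$ as an integral over $z\in(E^r)^N$, with kernels $G_i^{\otimes r}\le N^{1/10}$. For fixed $z$, averaging over the sources turns the integrand into $\prod_i\nu_{i,z}(z_i)$. Each $\nu_{i,z}$ has mass one, so Lemma 2 gives $\mathbb EZ^r\le(1+\epsilon_N)^N\exp(N^{4/5})$. ∎

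### B. Uniformity in the couplings

**Proposition 4.** *Let $K_\theta$, $|\theta|_1\le\Lambda$, be probability kernels such that $K_\theta\le L_0$ and $|K_\theta-K_{\theta'}|\le L_0|\theta-\theta'|_1$, with $L_0\ge1$ independent of the indegree. With probability at least $1-e^{-N}$, for all admissible $\theta_1,\dots,\theta_N$,*

$$Z(K_{\theta_1},\dots,K_{\theta_N})\le\exp(CN/\log N).$$

*The constant depends on the kernels only through $L_0$ and $\Lambda$.*

A direct discretization of $\theta$ would lose a factor $\log\log N$. We instead write each kernel as an exact mixture of kernels with short descriptions, in the spirit of Kalikow's decomposition [18].

*Proof. Step 1: the mixture.* Let $\theta\in\mathbb R^{k+1}$ and $\delta_n=2^{-n-2}$. Obtain $[\theta]_n$ by rounding each coordinate toward zero to a multiple of $\delta_n/(L_0(k+1))$. Then $[\theta]_n$ is admissible and determines $[\theta]_{n-1}$. Moreover,

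$$|K_\theta-K_{[\theta]_n}|\le\delta_n,\qquad|K_{[\theta]_n}-K_{[\theta]_{n-1}}|\le\delta_n .$$

Counting lattice points in an $\ell^1$ ball shows that, for $n\ge1$, the number of possible values of $[\theta]_n$ is at most

$$\big(2e(1+\Lambda L_0/\delta_n)\big)^{k+1}\le e^{C_1n(k+1)}.$$

Put $U_n=(K_{[\theta]_n}-\delta_n)_+$. These functions increase with $n$ and satisfy $0\le K_\theta-U_n\le2\delta_n$. For each input $z$, the mass $\int U_n\,d\rho$ lies in $[1-\delta_n,1]$. Hence

$$c_n=\frac{1-2^{-n}}{\int U_n\,d\rho}\in[1-2^{-n},\,1-2^{-n-1}],$$

and $c_n$ increases with $n$ as well. Thus $c_nU_n$ increases from $0$ at $n=0$ to $K_\theta$, and it has mass $1-2^{-n}$. It follows that

$$K_\theta=\sum_{n\ge1}2^{-n}G_{\theta,n},\qquad G_{\theta,n}=2^n(c_nU_n-c_{n-1}U_{n-1}).\tag{S6}$$

Each $G_{\theta,n}$ is a probability kernel that depends on $\theta$ only through $[\theta]_n$. It is bounded by

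$$2^n(K_\theta-c_{n-1}U_{n-1})\le1+2L_0=:L_1 .$$

*Step 2: the union bound.* Take $r$ from Lemma 3 and set $C_2=C_1+1$. Call $i$ a hub if $C_2(k_i+1)>r/2$. There are at most $CN/r$ hubs. At each hub we bound $K_{\theta_i}$ by $L_0$ times the constant kernel $1$, at a total cost of $e^{CN/r}$.

A *code* $\omega$ assigns to each remaining node a pair $(n_i,[\theta_i]_{n_i})$. It determines kernels $G_{\theta_i,n_i}$ and hence a value $Z_\omega$. Let $|\omega|=\sum_in_i(k_i+1)$, with the sum over non-hubs. The count in Step 1 gives $\sum_\omega e^{-C_2|\omega|}\le1$. By Lemma 3 and Markov's inequality,

$$\sum_\omega e^{-C_2|\omega|}Z_\omega^{\,r}\le e^{CN}$$

with probability at least $1-e^{-N}$. On this event, $Z_\omega\le\exp\{(CN+C_2|\omega|)/r\}$ for every code.

Now fix any admissible parameters and expand their kernels by (S6). Since $Z$ is multilinear,

$$Z\le e^{CN/r}\prod_{i\text{ not a hub}}\ \sum_{n\ge1}2^{-n}e^{nC_2(k_i+1)/r}\le e^{CN/r}\prod_ie^{4C_2(k_i+1)/r}.$$

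The last step uses $\sum_{n\ge1}2^{-n}e^{nt}\le e^{4t}$ for $0\le t\le1/2$. As $n_e\le CN$ and $r\asymp\log N$, the proposition follows. ∎

## IV. The upper bound

*Proof of Theorem 1.* Equation (5) is the area formula for the map $x\mapsto-F(x)$. At an equilibrium the Jacobian is $M=\operatorname{diag}(a(x_i))\nabla F(x)$. Its absolute row sums are bounded by a constant $B$, uniformly over admissible parameters. On a simple network, $-M_{ii}=a(x_i)D_{\theta_i}(x_i|x_{\partial i})$.

Put $Q=N/(m+1)\in[2,N]$ and assume the event in (F2). Apply Lemma 1 with $\max(m,\sqrt N)$ in place of $m$, and with

$$L=\kappa\log N,\qquad\tau=\frac{\kappa\log Q}{6B}.$$

Since $\max(m,\sqrt N)+Ne^{-L}\le2NQ^{-\kappa}$, the exponent in (S1) is at most $6NQ^{-\kappa/2}\le CN/\log Q$. Dividing by $\prod_ia(x_i)$, we find that whenever the index is at most $m$,

$$|\det\nabla F(x)|\le e^{CN/\log Q}\prod_i\Big(D_{\theta_i}(x_i|x_{\partial i})_++\frac C{\log Q}\Big).\tag{S7}$$

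Let $\rho$ be normalized Lebesgue measure on $I$, and define

$$K^0_\theta(y|z)=|I|\,\varphi_s(-F_\theta(y|z))\,D_\theta(y|z)_+ .$$

By the one-dimensional area formula, $\int K^0_\theta\,d\rho$ is the expected number of rest points with $D_\theta>0$ of a unit with frozen inputs. By (M) it is at most one. Therefore

$$K_\theta=K_\theta^0+1-\int K^0_\theta\,d\rho$$

is a probability kernel that dominates $K^0_\theta$. It satisfies the hypotheses of Proposition 4, because $\varphi_s$ is bounded and Lipschitz, while $F_\theta$ and $D_\theta$ are affine in $\theta$ with bounded coefficients.

With $\eta=C/\log Q$, Eqs. (5) and (S7) give

$$\mathbb E_h\,\mathcal N_m\le e^{CN/\log Q}(1+\eta)^N\,Z\Big(\Big(\frac{K_{\theta_i}+\eta}{1+\eta}\Big)_{i\le N}\Big).$$

The kernels on the right satisfy Proposition 4 with the same $L_0$. A union bound over the fewer than $N$ values of $m$ proves Eq. (3).

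*The Kuramoto model.* A phase-locked state solves $h_i+F_i(x)=\Omega$ for all $i$, with $x_1=0$ and $|\Omega|\le\Lambda+s$. We apply the area formula to

$$(\Omega,x_2,\dots,x_N)\mapsto\Omega\mathbf 1-F(x).$$

Here $M\mathbf 1=0$. Up to sign, the Jacobian determinant of this map is the product of the eigenvalues of $M$ with one zero eigenvalue omitted. To see this, compute $\det(M+t\mathbf 1e_1^{\mathsf T})$ both from its eigenvalues and by adding all other columns to the first.

Omitting that eigenvalue from (S3) multiplies the bound (S7) by $e^{-u(0)}$, which is a constant times $\tau$. The integrand is invariant under rotation, so we may restore the integral over $x_1$ and divide by $2\pi$. For each $\Omega$, the preceding argument then applies with biases $b_i-\Omega$ and with $\Lambda$ replaced by $2\Lambda+s$. Integrating over $\Omega$ completes the proof. ∎

## V. The lower bound

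**Lemma 5.** *In (E1) with $c>1$, w.h.p. there are at least $c_2N/\log N$ vertex-disjoint directed cycles, for some $c_2>0$.*

The proof combines depth-first search, as in Ref. [19], with region growing [20]. We work in the independent model and orient arcs from each node to its inputs.

*Proof. Step 1: long cycles survive deletions.* Choose $k_*$ and $\epsilon>0$ so that, if each node keeps only its first $k_*$ slots, the mean number of slots is at least $1+2\epsilon$. Put $\eta=\epsilon/(2k_*)$, and fix a set $W$ of at most $\eta N$ nodes.

Run the following search for $n=\lfloor\eta N\rfloor$ steps, keeping a stack of slots. Pop the top slot and reveal its source $j$; if the stack is empty, draw $j$ uniformly instead. If $j$ is unvisited and lies outside $W$, visit it and push its slots. Read from the bottom, the owners of the slots on the stack always lie in order on a directed path that avoids $W$.

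The stack size has bounded increments, with conditional mean at least $2\epsilon-2\eta k_*=\epsilon$. By Azuma's inequality, except with exponentially small probability, the size is at least $\epsilon n/4$ at all times in $[n/2,n]$. The slots below this height are then never popped during that period. They have at least $2\gamma N+2$ distinct owners, where $\gamma=\epsilon\eta/(10k_*)$.

Each step after time $n/2$ reveals one of the lowest $\lceil\gamma N\rceil$ of these owners with probability at least $\gamma$. Such a step closes a cycle of length at least $\gamma N$. Hence $W$ meets every cycle of length at least $\gamma N$ with probability at most $e^{-c'N}$, where $c'>0$ does not depend on $W$.

A union bound gives $\beta>0$ such that w.h.p.

**(P)** every set of at most $\beta N$ nodes misses some cycle of length at least $\gamma N$.

*Step 2: short cycles survive deletions.* Assume (P), and let $|W_0|\le\beta N/2$. Put $R=\lceil\log N/\log(1+\beta/2)\rceil+1$. Start from the graph $H$ obtained by deleting $W_0$.

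Suppose that some node of $H$ reaches fewer than $\gamma N$ nodes within $R$ steps. Its out-balls $B_t$ in $H$ satisfy $|B_{t+1}\setminus B_t|\le(\beta/2)|B_t|$ for some $t<R$. Mark the shell $B_{t+1}\setminus B_t$ and delete $B_{t+1}$ from $H$. Repeat for as long as possible.

At most $\beta N/2$ nodes are marked. Consider a cycle that avoids $W_0$ and the marked nodes. If it meets a deleted ball, it is contained in the earliest deleted ball that it meets, so it is shorter than $\gamma N$. By (P), the final graph $H$ is nonempty. Each of its nodes reaches at least $\gamma N$ nodes within $R$ steps.

Chvátal and Szemerédi [21] proved that a digraph on $n'$ vertices with minimum outdegree $d'\ge1$ has a directed cycle of length at most $2n'/(d'+1)$. Apply this to the relation "reaches within $R$ steps" on $H$. We obtain a closed walk, and hence a cycle, of length at most $2R/\gamma$ that avoids $W_0$.

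Choosing such cycles greedily, with $W_0$ the union of those already chosen, yields at least $\beta\gamma N/(4R)$ disjoint cycles. ∎

Property (P) also shows that every feedback vertex set has more than $\beta N$ nodes.

*Proof of Theorem 2.* Give the edges of these cycles the coupling $\Lambda$, and set all other couplings and all biases to zero. Choose $y_0$ slightly below the positive solution of $y=\Lambda\tanh y$, so that

$$s_0:=\Lambda\tanh y_0-y_0>0,\qquad\Lambda/\cosh^2y_0<1 .$$

Let $|h_i|\le s_0$. On a cycle of length $n$, the map $x_i\mapsto h_i+\Lambda\tanh x_{i-1}$ is a contraction of $[y_0,\infty)^n$ and also of $(-\infty,-y_0]^n$. Each cycle thus has two equilibria, and both are stable by Gershgorin's theorem. Nodes off the cycles rest at $x_i=h_i$. The choices on different cycles are independent, so $\mathcal N_0\ge2^{c_2N/\log N}$. ∎

## VI. The static mean-field equation

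*Proof of Theorem 3.* Since w.h.p. $\sum_ik_i^2\le CN$, we may again use the independent model. Fact (F2) holds by the same first-moment bound.

*Step 1: the determinant.* By Eq. (6) there is $\Lambda_N=o(\log N)$, with $\Lambda_N\ge1$, such that w.h.p. every row is *good*, meaning $\sum_\alpha(1+|J_{i\alpha}|)\le\Lambda_N$. Let $\mathcal G$ be the event that all rows are good, the network is simple, and (F2) holds.

On $\mathcal G$, the Jacobian has diagonal entries $-1$. Apply Lemma 1 with $m=\sqrt N$, $L=\kappa\log N$, $B=1+\Lambda_N$ and $\tau=\kappa\log N/(6B)\to\infty$. At every stable equilibrium this gives

$$|\det M|\le e^{o(N)}.\tag{S8}$$

*Step 2: an auxiliary iteration.* Fix an integer $n$ and a probability law $\mathcal P_*$. Draw $w_i^0$ independently from $\mathcal P_*$, and for $t<n$ set

$$w_i^{t+1}=h_i+\sum_\alpha J_{i\alpha}\tanh w^t_{u_{i\alpha}}+\frac{\chi_i^t}{\log N},\tag{S9}$$

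where the $\chi_i^t$ are independent and uniform on $[-1,1]$. To each equilibrium $x$ we attach $z_i=(x_i,w_i^0,\dots,w_i^n)$.

For a row $\theta$ with given input vectors, let $K_\theta$ be the law of the vector $z_i$ produced by the equilibrium equation and (S9). The randomness here is in $h_i$, $w_i^0$ and the $\chi_i^t$. Let $\mathcal S_N\mathcal Q$ be the average of $K_\theta$ over a random row and independent inputs of law $\mathcal Q$.

Put $I_N=[-\log N,\log N]$. On $E=I_N\times\mathbb R\times I_N^n$, let $\rho$ be the product of $\mathcal P_*$ in the second coordinate and uniform measures in the others. For a good row, $K_\theta$ is supported in $E$, and its $\rho$-density is at most

$$Cs_N^{-1}(\log N)^{2n+1}\le N^{1/12}.$$

*Step 3: counting.* For a fixed network and fixed couplings, the area formula shows that the vectors $z$ attached to stable equilibria have intensity

$$|\det M|\,\mathbf 1\{\text{stable}\}\prod_iK_{\theta_i}(z_i|z_{\partial i})$$

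with respect to $\rho^{\otimes N}$. We apply (S8), keep from $\mathcal G$ only the condition that each row is good, and average over the independent rows and sources. For any $\Phi\ge0$ this gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{x\text{ stable}}\Phi(z)\Big]\le e^{o(N)}\int\Phi(z)\prod_i\nu_z(z_i)\,\rho^{\otimes N}(dz),\tag{S10}$$

where $\nu_z$ is the density of the part of $\mathcal S_N\mathcal P_z$ that comes from good rows.

Fix a bounded continuous function $\psi$. Apply Lemma 2 with $k=\lceil\Lambda_N\rceil$ to

$$G=e^{\psi(y)}\,\mathbb E_\theta\big[\mathbf 1\{\theta\text{ good}\}K_\theta\big].$$

Together with (S10), it yields

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{x\text{ stable}}\frac{\exp(N\int\psi\,d\mathcal P_z)}{\big(\int e^\psi\,d\mathcal S_N\mathcal P_z+\epsilon_N\big)^N}\Big]\le e^{o(N)}.$$

Taking $\psi=0$ proves (a). For general $\psi$, Markov's inequality shows that w.h.p. every stable equilibrium satisfies

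$$\int\psi\,d\mathcal P_z\le\log\int e^\psi\,d\mathcal S_N\mathcal P_z+o(1).\tag{S11}$$

*Step 4: passing to the limit.* Let $\Psi$ be a countable family of bounded continuous functions that separates probability measures and is closed under rational multiples.

From any sequence of events whose probabilities do not tend to zero, a diagonal argument selects realizations, along a subsequence of $N$, with two properties. First, (S11) holds for each $\psi\in\Psi$ and all stable equilibria. Second, the empirical laws of $\sum_\alpha|J_{i\alpha}|$ and of $w_i^0$ converge.

Choose any stable equilibrium in each of these realizations. The laws $\mathcal P_z$ are tight, because $|x_i|$ and $|w_i^t|$, $t\ge1$, are at most $C+\sum_\alpha|J_{i\alpha}|$. Let $\mathcal Q$ be a subsequential limit. Then $\mathcal S_N\mathcal P_z\to\mathcal S\mathcal Q$, where $\mathcal S$ has field strength $s$ and no noise $\chi$. Hence

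$$\int\psi\,d\mathcal Q\le\log\int e^\psi\,d\mathcal S\mathcal Q\qquad(\psi\in\Psi).$$

Replacing $\psi$ by $t\psi$ and letting $t\to0$ from both sides gives $\mathcal Q=\mathcal S\mathcal Q$. The first marginal $\mathcal P$ of $\mathcal Q$ therefore solves Eq. (7). Applied to the event that (b) fails, this is a contradiction, which proves (b).

*Step 5: uniqueness.* Let $\mathcal T_2$ apply the recursion (7) to pairs, with the same degree, couplings and field in both components. The identity $\mathcal Q=\mathcal S\mathcal Q$ gives

$$\mathrm{Law}_{\mathcal Q}(x,w^0)=\mathcal P\otimes\mathcal P_*,\qquad\mathrm{Law}_{\mathcal Q}(x,w^{t+1})=\mathcal T_2\,\mathrm{Law}_{\mathcal Q}(x,w^t).$$

Thus $(x,w^n)$ has law $\mathcal T_2^n(\mathcal P\otimes\mathcal P_*)$.

Now let $\mathcal P_*$ be an endogenous solution. The measure $\mathcal T_2^n(\mathcal P_*\otimes\mathcal P_*)$ is the law of two copies of the root variable that are conditionally independent given the degrees, couplings and fields of the first $n$ generations. By martingale convergence, it concentrates on the diagonal as $n\to\infty$.

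Choose $n$ so that the mean of $\min(|x-w|,1)$ under this law is less than $\varepsilon/3$. Since $\mathcal T_2$ is weakly continuous, the same inequality holds under $\mathcal T_2^n(\mathcal P\otimes\mathcal P_*)$ whenever $d(\mathcal P,\mathcal P_*)\le\delta$, for some $\delta>0$. By Step 4, w.h.p. every stable equilibrium with $d(\mathcal P_x,\mathcal P_*)\le\delta$ satisfies

$$\frac1N\sum_i\min(|x_i-w_i^n|,1)\le\varepsilon/2 .$$

The vector $w^n$ is the same for all equilibria, so the triangle inequality proves (c). ∎

Finally, suppose that the dynamics on the input tree, started from independent identically distributed initial values, converges almost surely. The limits obey the recursion (7). For every $n$, the limit at the root is therefore a function of the tree, its couplings and its fields, together with the initial values beyond generation $n$. By Kolmogorov's zero–one law, applied conditionally, it does not depend on the initial values. Its law is thus an endogenous solution, as claimed in the main text.

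## References

1. R. Chaudhuri and I. Fiete, *Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes*, Adv. Neural Inf. Process. Syst. **32** (2019).
2. G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).
3. G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **118**, e2023719118 (2021).
4. V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, Phys. Rev. Lett. **130**, 257401 (2023).
5. B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, *Typical number and stability of equilibria in large non-reciprocal complex systems*, arXiv:2611.08324.
6. F. L. Metz, *Dynamical mean-field theory of complex systems on sparse directed networks*, arXiv:2406.06346.
7. F. L. Metz and I. Pérez Castillo, *Dynamical cavity method for continuous-time complex systems on sparse random graphs*, arXiv:2606.08689.
8. I. Neri and F. L. Metz, Phys. Rev. Research **2**, 033313 (2020).
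9. S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.
10. S. Marcus, A. M. Turner, G. Bunin and B. Derrida, *Fixed points of Boolean networks with sparse connections*, arXiv:2603.01008.
11. S. Riis, Electron. J. Combin. **14**, R44 (2007).
12. J. Aracena, Bull. Math. Biol. **70**, 1398 (2008).
13. D. J. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).
14. N. Chen and M. Olvera-Cravioto, Stoch. Syst. **3**, 147 (2013).
15. V. Chandee and K. Soundararajan, Bull. London Math. Soc. **43**, 243 (2011).
16. L. Bowen, Groups Geom. Dyn. **4**, 419 (2010).
17. Á. Backhausz and B. Szegedy, Random Struct. Algorithms **53**, 389 (2018).
18. S. Kalikow, Israel J. Math. **71**, 33 (1990).
19. M. Krivelevich and B. Sudakov, Random Struct. Algorithms **43**, 131 (2013).
20. T. Leighton and S. Rao, J. ACM **46**, 787 (1999).
21. V. Chvátal and E. Szemerédi, J. Combin. Theory Ser. B **35**, 323 (1983).
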